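# Multi-Phase Second-Price Auctions with a Continuum of Buyers: The Minimax Regret Is $K^{d/(d+2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-phase second-price auctions in which the seller chooses items and reserve prices, and the market evolves as a $d$-dimensional linear Markov Decision Process (MDP). For a fixed set of bidders, Ai, Lyu, Wang, Yang and Jordan obtain $\tilde O(\sqrt K)$ revenue regret over $K$ episodes, and they ask about a continuum of buyers. We show that for $d\ge3$ no algorithm extends their guarantee to bidders drawn from a continuum. Under their assumptions on the market noise, every seller can be forced to suffer $\Omega(HK^{d/(d+2)})$ regret, where $H$ is the episode length. This holds even if she sees every bid, all bids are truthful, and she knows the noise and the transitions. We also give an algorithm with regret $\tilde O(HK^{d/(d+2)}+H^2\sqrt K)$ when both are unknown, so the exponent is exact. Without the noise assumptions, the exact exponent is $(d-1)/d$.

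## 1 Introduction

A seller who runs second-price auctions repeatedly has to learn both what to sell and which reserve prices to set. Ai et al. (2026) model this as reinforcement learning (RL). Bidder $i$ values an item at $1+\langle\phi,\theta_{ih}\rangle+z$. Here $\phi\in\mathbb R^d$ describes the item and the state of the market, $\theta_{ih}$ is his taste at step $h$, and $z$ is market noise. Their CLUB algorithm has regret $\tilde O(H^{5/2}\sqrt K)$ for known noise, and $\tilde O(H^3\sqrt K)$ for unknown noise from a class with small covering number.

Revenue is not linear in $\phi$. CLUB copes by estimating each taste vector and plugging the estimates into the revenue formula, which requires the same few bidders to return in every episode. Ai et al. close by asking whether the buyers can instead be represented by a continuum, as in a mean-field game. Every buyer would still have a linear valuation, but each auction would draw its bidders from a large population. How much of the $\sqrt K$ guarantee survives?

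**Our Contributions.** We determine the minimax regret up to logarithmic factors, for every fixed $d\ge2$ and every fixed number of bidders per auction.

| Market noise | Lower bound (Theorem 5) | Upper bound (Theorem 7) |
|---|---|---|
| Regular, as in Ai et al. | $\Omega(HK^{d/(d+2)})$ | $\tilde O(HK^{d/(d+2)}+H^2\sqrt K)$ |
| Arbitrary | $\Omega(HK^{(d-1)/d})$ | $\tilde O(HK^{(d-1)/d}+H^2\sqrt K)$ |

Thus $\sqrt K$ regret survives for $d=2$ and fails for every larger $d$. There are three challenges.

First, a hard instance needs a full-dimensional set of equally good items. We cannot write down a constant reward, since revenue comes from a population and is then maximized over reserves. We construct such a population by solving an integral equation.

Second, we must make one item better without revealing it through the others, although every buyer's taste affects his value for all items. We perturb the population inside a thin slab, so that the perturbation nearly cancels in every direction but one.

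Third, a matching algorithm must use more than the smoothness of revenue. An $s$-smooth bandit in dimension $r$ has regret exponent $(r+s)/(r+2s)$. Our exponents correspond to $r=d-2$, with $s=2$ and $s=1$, while the features range over $d-1$ dimensions. We gain the missing dimension by estimating the bid distribution one frequency band at a time.

### 1.1 Related Works

**Reserve Price Optimization.** Amin et al. (2014), Golrezaei et al. (2019) and Ai et al. (2026) give each bidder one fixed taste vector. Mean-field models of repeated auctions appear in Iyer et al. (2014) and Balseiro et al. (2015), who study bidding equilibria. The closest learning result is by Lykouris et al. (2025). They post prices to buyers whose linear tastes come from an unknown distribution with $S$ atoms, and they prove bounds $\tilde O(S\sqrt{dK})$ and $\Omega(\sqrt{SdK})$. Their seller does not choose the item. To our knowledge, no lower bound above $\sqrt K$ was known for our problem.

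**Random Coefficients and Smooth Bandits.** Our bids follow a random coefficient regression. The Fourier description of its projections is classical (Beran et al., 1996), and Holzmann and Meister (2020) use oscillating perturbations to prove lower bounds for estimating the coefficient density. Our perturbation is a ridge function with vanishing moments, as in Candès (1999). The exponent for smooth bandits, and its attainment by local polynomials, can be found in Liu et al. (2021). See also Janz et al. (2020) for partitioning the action space.

**RL with Linear Function Approximation.** Our planner is LSVI-UCB (Jin et al., 2020). We combine it with least-squares confidence sets (Russo and Van Roy, 2013) and optimism at the initial state (Zanette et al., 2020). We control its value functions by Maurey's sampling argument (see Barron, 1993) and chaining (Dudley, 1967).

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^\top Ax$ and $\ell=\log(2HK)$. A hat denotes the Fourier transform. Constants $c,C>0$ may change from line to line. They may depend on $d$, $N$ and the constants in our assumptions, and in the lower bound on $F$. They never depend on $H$, $K$ or the numbers of states and items. The notation $\tilde O$ hides such constants and a power of $\ell$ that depends on $d$.

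## 2 Preliminaries

**Second Price Auction with Personalized Reserve Prices.** There are $N\ge1$ bidders, and the seller picks reserves $\rho\in[0,3]^N$. The highest bidder wins if he meets his own reserve. He then pays the larger of that reserve and the second-highest bid. We write $\mathrm{Rev}(G_1,\dots,G_N;\rho)$ for the expected revenue when bids are independent with continuous cdfs $G_i$ on $[0,3]$.

**Linear Markov Decision Process.** Each of $K$ episodes starts at a fixed state $x_1\in\mathcal S$ and has $H$ steps. At step $h$ the seller sees the state $x$, picks an item $\upsilon$ from a finite set $\Upsilon$, and picks reserves. She sees all $N$ bids, and the next state is drawn from $\mathbb P_h(\cdot\mid x,\upsilon)$.

**Assumption 1.** There is a known map $\phi:\mathcal S\times\Upsilon\to\mathbb R^d$ with $\|\phi\|\le1$ such that $\mathbb P_h(\cdot\mid x,\upsilon)=\langle\phi(x,\upsilon),\mathcal M_h(\cdot)\rangle$ for all $h\in[H]$. The unknown measures satisfy $\|\int V\,d\mathcal M_h\|\le\sqrt d\,\sup|V|$.

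Let $\Phi$ be the range of $\phi$. Since $\langle\phi,\mathcal M_1(\mathcal S)\rangle=1$, the set $\Phi$ lies in an affine hyperplane.

**A Continuum of Buyers.** In each auction at step $h$, bidder $i$ is drawn from an unknown population $\nu_{ih}$. His value is
$$v=1+\langle\phi(x,\upsilon),\theta\rangle+z,\qquad\theta\sim\nu_{ih},\quad z\sim F.$$
All draws are independent of each other and of the transitions. The noise distribution $F$ has mean zero and is supported in $[-1,1]$. Every taste satisfies $\|\theta\|\le\sqrt d$ and $\langle\phi,\theta\rangle\in[0,1]$ for all $\phi\in\Phi$. Point masses $\nu_{ih}$ give the valuations of Ai et al. (2026). We take the populations to be continuous.

**Assumption 2.** For all $i,h$ and $\phi\in\Phi$, the law of $\langle\phi,\theta\rangle$ under $\nu_{ih}$ has a density bounded by $B$.

A buyer from a continuum almost surely attends at most one auction. Truthful bidding is then dominant, and we assume that bids equal values.

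The next condition collects the noise assumptions of Ai et al. We impose it only where stated.

**Assumption 3 (regular noise).** On $[-1,1]$, $F$ has a density $f$ with $0<c_1\le f\le C_1$ and $|f'|\le L$. Both $F$ and $1-F$ are log-concave.

**Performance Metric.** A policy $\pi$ maps a step and a state to an item and reserves. Let $V_1^\pi(x_1)$ be its expected revenue in one episode, and let $V_1^*(x_1)$ be the optimum. The seller may randomize and use her whole history. Her regret is
$$\mathrm{Regret}(K)=KV_1^*(x_1)-\mathbb E[\text{total revenue}].$$

We set $s=2$ for regular noise and $s=1$ for arbitrary noise, and define
$$e_s=1-\frac{s}{d+2s-2},\qquad\text{so that}\qquad e_2=\frac d{d+2},\quad e_1=\frac{d-1}d .$$

## 3 Known Market Noise Distribution

### 3.1 Hard Instances When $F(\cdot)$ Is Known

Our instances have one state. An item is a vector $u\in\mathbb R^{d-1}$ with $\|u\|\le1$, and its feature is $\phi_u=(1,u)/\sqrt2$. Assumption 1 holds with $\mathcal M_h(\mathcal S)=(\sqrt2,0,\dots,0)$. We write tastes as $\theta=\sqrt2(a,b)$, so that
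$$\mu:=\langle\phi_u,\theta\rangle=a+\langle u,b\rangle.$$
All tastes below satisfy $\|b\|\le\min\{a,1-a\}$, which gives $\mu\in[0,1]$ and $\|\theta\|\le\sqrt d$.

**Addressing Challenge 1: Equally Good Items.** We start from a market in which tastes vary but the choice of item does not matter. Write $x_+^0=\mathbb 1\{x\ge0\}$ and $x_+^1=\max\{x,0\}$.

**Definition 4.** Let $\nu_1^\circ,\dots,\nu_N^\circ$ be populations that satisfy Assumption 2 for all $\|u\|\le1$, with $b=0$ under $\nu_i^\circ$ for $i\ge2$. They form a *flat market of order $s$* if there are reserves $\rho^\circ$, constants $a^\circ,\delta,c_0>0$, and a smooth even density $\chi$ supported in $\{\|b\|\le\delta/4\}$, such that the following hold.

- **(F1)** For every $\|u\|\le1$, the reserves $\rho^\circ$ are optimal and earn the same revenue $R^\circ$.
- **(F2)** As measures, $\nu_1^\circ\ge c_0\mathbb 1\{|a-a^\circ|\le\delta\}\chi(b)\,da\,db$.
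- **(F3)** For every $\|u\|\le1$, bidder 1's value density $g_u^\circ$ is at least $c_0$ on $1+[a^\circ-\delta,a^\circ+\delta]+\operatorname{supp}F$.
- **(F4)** Let $\kappa(\mu)$ be the expected revenue at $\rho^\circ$ given bidder 1's $\mu$. There are $\Gamma\ne0$ and an affine function $P$ such that $\kappa(a^\circ+x)=P(x)+\Gamma x_+^{s-1}+O(|x|^s)$.

**Addressing Challenge 2: Hiding the Best Item.** Choose a smooth function $\zeta$ supported in $[-1,1]$ whose derivative $\psi=\zeta^{(d)}$ satisfies
$$|\psi|\le\tfrac12,\qquad\Gamma\int x_+^{s-1}\psi(x)\,dx>0.$$
This is possible because the integral equals $(-1)^s\zeta^{(d-s)}(0)$.

For a constant $A\ge1$ and a frequency $t$, take the item set $\Upsilon=\{u\in(A/t)\mathbb Z^{d-1}:\|u\|\le1\}$. To make $w\in\Upsilon$ the best item, replace $\nu_1^\circ$ by
$$\nu^w=\nu_1^\circ+c_0\,\psi\big(t(a+\langle w,b\rangle-a^\circ)\big)\,\chi(b)\,da\,db.\tag{1}$$
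This rearranges buyers within a slab of width $O(1/t)$. Item $w$ projects the population along the slab and reveals the rearrangement. Other items project across it and average it out.

### 3.2 Regret Bound When $F(\cdot)$ Is Known

**Theorem 5.** Fix $d\ge2$, $N\ge1$, and a mean-zero noise distribution $F$ of one of two kinds.

1. ($s=2$) Its density $f$ is positive, log-concave and continuously differentiable on $[-1,1]$, with $f'(0)<0$.
2. ($s=1$) It is the point mass at $0$.

There are $B,c>0$, depending only on $d,N,F$, with the following property. For all $H,K\ge1$ there is a one-state linear MDP on which every seller has
$$\mathrm{Regret}(K)\ge cHK^{e_s}$$
for some populations satisfying Assumption 2. The seller may know $F$ and the populations of bidders $2,\dots,N$.

The proof is in Appendix A. Every distribution of the first kind satisfies Assumption 3, and $f'(0)<0$ only says that the mode lies below the mean. One example is the concave density $f(z)=(25-3z-15z^2+5z^3)/40$.

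**Remark 6 (finite populations).** Replace each $\nu_{ih}$ by a pool of $M$ independent draws from it. Let each auction use a uniformly random member of each pool, who bids truthfully and whose identity the seller sees. For a fixed item and reserves, revenue has the same mean as before, so the expected benchmark does not fall. The bids can be coupled with those of the continuum unless someone is drawn twice, which has probability at most $NHK^2/M$. Hence for $M\ge6NHK^3/c$, some pools force regret at least $cHK^{e_s}/2$.

## 4 Unknown Market Noise Distribution

### 4.1 BOP Algorithm When $F(\cdot)$ Is Unknown

The noise, the populations and the transitions are now all unknown. Consider the functions
$$G(\phi,y)=\Pr(1+\langle\phi,\theta\rangle+z\le y)$$
generated by tastes and noise with the bounds of Section 2. Let $\mathcal G$ contain those for which every $G(\phi,\cdot)$ has a density bounded by $B_s$. When $s=2$, we also require this density to be $B_2$-Lipschitz on $\mathbb R$.

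We take $B_1=B$ and $B_2=2B(C_1+L)$. The true cdfs $G_{ih}^\star$ then belong to $\mathcal G$. For $s=2$ this holds because $f$, extended by zero, has total variation at most $2(C_1+L)$ and is convolved with a density bounded by $B$.

**Addressing Challenge 3: Gaining a Dimension.** Fix a real even Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, $\hat\varphi(0)=1$ and $\operatorname{supp}\hat\varphi\subseteq[-1,1]$. Let $T$ be the largest power of two that is at most $K^{1/(d+2s-2)}$. Define
$$W_1(y)=\int_{-\infty}^y\varphi,\qquad W_t(y)=W_1(ty)-W_1(ty/2)\quad(t=2,4,\dots,T).$$
The *band $t$* of $G$ is $G^{(t)}(\phi,y)=\mathbb E_{v\sim G(\phi,\cdot)}W_t(y-v)$.

A single bid estimates band $t$ with variance $O(1/t)$. Because tastes are linear, band $t$ varies in $\phi$ only at scale $1/t$. So the bands that need a fine partition of $\Phi$ are also the least noisy.

For each $t$, partition $\Phi$ into at most $Ct^{d-1}$ cells of diameter at most $1/(t\sqrt d)$. Let $\phi_h^\tau$ and $v_{ih}^\tau$ be the feature and the bids at step $h$ of episode $\tau$. For a cell $D$ at level $t$ and $y\in[0,3]$, put
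$$\mathcal L^k_{ih}(G;t,D,y)=\sum_{\tau<k:\ \phi_h^\tau\in D}\big(G^{(t)}(\phi_h^\tau,y)-W_t(y-v_{ih}^\tau)\big)^2.$$
The confidence set is
$$\mathcal G^k_{ih}=\Big\{G\in\mathcal G:\ \mathcal L^k_{ih}(G;t,D,y)\le\inf_{G'\in\mathcal G}\mathcal L^k_{ih}(G';t,D,y)+\frac\beta t\ \text{ for all }t,D,y\Big\}.\tag{2}$$
If this set is empty, we use $\mathcal G$ instead.

**Algorithm 1: Band-wise Optimistic Planning (BOP).** In each episode $k$:

1. Set $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$.
2. For each candidate $\mathbf G=(G_{ih})\in\prod_{i,h}\mathcal G_{ih}^k$, set $V_{H+1}=0$. For $h=H,\dots,1$, writing $\phi=\phi(x,\upsilon)$, compute
$$R_h(\phi)=\max_\rho\mathrm{Rev}\big(G_{1h}(\phi,\cdot),\dots,G_{Nh}(\phi,\cdot);\rho\big),\qquad\omega_h=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V_{h+1}(x_{h+1}^\tau),$$
$$V_h(x)=\max_\upsilon\ \operatorname{clip}_{[0,3H]}\big(R_h(\phi)+\langle\omega_h,\phi\rangle+\alpha\|\phi\|_{(\Lambda_h^k)^{-1}}\big).$$
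3. Select a candidate that maximizes $V_1(x_1)$ to within $1/K$. Play its maximizing items and reserves.

### 4.2 Regret Bound of BOP Algorithm When $F(\cdot)$ Is Unknown

Set $\alpha=C_0H\ell^2$ and $\beta=C_0\ell^{d+1}$ for a large constant $C_0$.

**Theorem 7.** Let $d\ge2$. Suppose that Assumptions 1 and 2 hold, together with Assumption 3 if $s=2$. Then Algorithm 1 has
$$\mathrm{Regret}(K)\le\tilde O\big(HK^{e_s}+H^2\sqrt K\big).$$

The proof is in Appendix B. It uses Assumptions 2 and 3 only through $G_{ih}^\star\in\mathcal G$. Since $e_s-\frac12\ge\frac1{10}$ for $d\ge3$, the two theorems match.

**Corollary 8.** Fix $d\ge3$ and $N\ge1$. Let $B,C_1,L,1/c_1$ be sufficiently large constants, and let $K\ge H^{10}$. The minimax regret is $\tilde\Theta(HK^{d/(d+2)})$ under Assumptions 1–3. It is $\tilde\Theta(HK^{(d-1)/d})$ under Assumptions 1 and 2 alone.

## 5 Proof Sketch

**Step 1: Build a flat market.** Regular noise has a density that jumps at $-1$. This gives $\kappa$ a kink at the buyers whose lowest possible value equals the reserve. Spreading tastes near the kink lowers revenue, while spreading them where $\kappa$ is convex raises it. We balance the two effects exactly and keep the optimal reserve fixed (Lemma 10).

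**Step 2: Count the information.** The perturbation (1) makes one of about $t^{d-1}$ items better by $t^{-s}$. Summed over all candidates for that item, one bid carries information $O(t^{1-2s})$ (Lemma 11). Finding the item therefore takes about $t^{d+2s-2}$ episodes.

**Step 3: Bound the error in each band.** Band $t$ has $t^{d-1}$ cells and variance $1/t$, so it costs $\tilde O(\sqrt{t^{d-2}K})$. Discarding the bands above $T$ costs $KT^{-s}$ (Lemmas 12 and 13). The two terms balance at the same frequency as in Step 2.

**Step 4: Learn the transitions.** The class $\mathcal G$ has metric entropy $\tilde O(\epsilon^{-2})$, which is just small enough for chaining to lose only logarithms. Unknown transitions thus add only $\tilde O(H^2\sqrt K)$ (Lemmas 14 and 15).

## 6 Conclusion and Discussion

With fixed bidders, linear valuations make the choice of item a parametric problem. With a continuum of buyers, they save exactly one dimension relative to a smooth bandit over the features. The obstacle is statistical, so no device for inducing truthful bids can remove it.

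Our rates are for fixed $d$ and $N$, and BOP is not computationally efficient. Two further cases remain open. For regular noise and populations that may have atoms, Theorem 7 applies with $s=1$ and $B_1=C_1$, so the exponent lies between $d/(d+2)$ and $(d-1)/d$. Also, particular noise distributions outside Theorem 5, such as the uniform one, may allow smaller exponents.

## Appendix A. Omitted Proof in Section 3

### A.1 Useful Lemmas for Proving Theorem 5

Part (b) of the first lemma is the known separability of lazy reserve prices (Paes Leme et al., 2016).

**Lemma 9.** Let $G_i,\tilde G_i$ be Lipschitz cdfs of distributions on $[0,3]$.

(a) For every $\rho$, $|\mathrm{Rev}(G_1,\dots,G_N;\rho)-\mathrm{Rev}(\tilde G_1,\dots,\tilde G_N;\rho)|\le9\sum_i\|G_i-\tilde G_i\|_\infty$.

(b) If each $\Pi_i(y)=y(1-G_i(y))$ is nondecreasing on $[0,\rho_i]$ and nonincreasing on $[\rho_i,3]$, then $\rho$ is optimal.

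**Lemma 10.** In both cases of Theorem 5, a flat market of order $s$ exists.

**Lemma 11.** There are constants $A,t_0,c_2,C$ such that the following hold for $t\ge t_0$.

(a) Each $\nu^w$ is a probability measure with $\frac12\nu_1^\circ\le\nu^w\le\frac32\nu_1^\circ$.

(b) Under $\nu^w$, any item $u\ne w$ with any reserves earns at least $c_2t^{-s}$ less than $(w,\rho^\circ)$.

(c) Let $g_u^w$ be bidder 1's value density for item $u$ under $\nu^w$. For every $u\in\Upsilon$,
$$\sum_{w\in\Upsilon}\mathrm{KL}(g_u^\circ\,\|\,g_u^w)\le Ct^{1-2s}.$$

### A.2 Proof of Theorem 5

Let $t=C_3K^{1/(d+2s-2)}$ with $C_3$ large, so that $|\Upsilon|\ge ct^{d-1}$. Draw $w_1,\dots,w_H$ independently and uniformly from $\Upsilon$. Set $\nu_{1h}=\nu^{w_h}$, and $\nu_{ih}=\nu_i^\circ$ for $i\ge2$. By Lemma 11(a), Assumption 2 holds with $B$ independent of $t$.

Fix $h$ and condition on the $w_{h'}$ with $h'\ne h$. Let $\mathbb Q_w$ be the law of the interaction when $w_h=w$, and $\mathbb Q_\circ$ its law when $\nu_{1h}=\nu_1^\circ$. The two markets differ only in bidder 1's bids at step $h$. The chain rule and Lemma 11(c) give
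$$\sum_w\mathrm{KL}(\mathbb Q_\circ\,\|\,\mathbb Q_w)\le CKt^{1-2s}.$$

Let $n_w$ count the episodes in which item $w$ is offered at step $h$, so that $\sum_wn_w=K$. By the inequalities of Pinsker and Jensen,
$$\frac1{|\Upsilon|}\sum_w\mathbb E_{\mathbb Q_w}n_w\le\frac K{|\Upsilon|}+K\sqrt{\frac{CKt^{1-2s}}{|\Upsilon|}}\le\frac K{|\Upsilon|}+K\sqrt{CKt^{-(d+2s-2)}}\le\frac K2,$$
where the last step holds for large $C_3$.

By Lemma 11(b), step $h$ contributes at least $c_2t^{-s}K/2$ to the average regret. Summing over $h$ gives average regret at least $cHK^{e_s}$, and some $(w_1,\dots,w_H)$ attains the average. ∎

## Appendix B. Omitted Proof in Section 4

### B.1 Useful Lemmas for Proving Theorem 7

We use Lemma 11 and Theorem 1 of Abbasi-Yadkori et al. (2011) in the following forms. Let $X_1,\dots,X_K\in\mathbb R^m$ and $\Sigma_k=\lambda_0I+\sum_{\tau<k}X_\tau X_\tau^\top$.

- **(E1)** If $\|X_k\|\le L_0$, then $\sum_k\min\{1,\|X_k\|^2_{\Sigma_k^{-1}}\}\le2m\log\big(1+KL_0^2/(m\lambda_0)\big)$.
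- **(E2)** Let $\lambda_0=1$, let the $X_k$ be predictable with $\|X_k\|\le1$, and let $\eta_k$ be martingale differences with $|\eta_k|\le\sigma$. With probability at least $1-\delta'$, for all $k\le K$,
$$\Big\|\sum_{\tau<k}X_\tau\eta_\tau\Big\|_{\Sigma_k^{-1}}\le\sigma\sqrt{m\log(1+K)+2\log(1/\delta')}.$$

Let $n$ be the least positive integer with $n!\ge K^3$. For a cell $D$ at level $t$, fix $\phi_D\in D$. Let $\Psi_D(\phi)\in\mathbb R^m$ list the monomials of degree less than $n$ in $t\sqrt d(\phi-\phi_D)$. Then $m\le n^d\le C\ell^d$, and $\|\Psi_D\|^2\le m$ on $D$.

**Lemma 12.** For all $G\in\mathcal G$, $\phi\in\Phi$, $y$ and $t$:

(a) $|W_t|\le C$, $|G^{(t)}(\phi,y)|\le C/t$ and $\mathbb E_{v\sim G(\phi,\cdot)}W_t(y-v)^2\le C/t$.

(b) $|G(\phi,y)-\sum_tG^{(t)}(\phi,y)|\le CT^{-s}$.

(c) For each cell $D$ at level $t$, there is $\vartheta$ with $\|\vartheta\|\le C$ and $|G^{(t)}(\cdot,y)-\langle\vartheta,\Psi_D\rangle|\le CK^{-3}$ on $D$.

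Let $\Sigma^k_{h,D}=K^{-1}I+\sum_{\tau<k:\phi_h^\tau\in D}\Psi_D(\phi_h^\tau)\Psi_D(\phi_h^\tau)^\top$. Define
$$\mathrm{wid}_h^k(\phi)=T^{-s}+\sum_t\sqrt{\beta/t}\,\min\big\{1,\|\Psi_D(\phi)\|_{(\Sigma^k_{h,D})^{-1}}\big\},$$
where $D$ in each term is the cell at level $t$ that contains $\phi$.

**Lemma 13.** With probability at least $1-1/(2K)$, for all $k,i,h$, we have $G_{ih}^\star\in\mathcal G_{ih}^k$ and
$$\|G(\phi,\cdot)-G^\star_{ih}(\phi,\cdot)\|_\infty\le C\,\mathrm{wid}_h^k(\phi)\qquad\text{for all }G\in\mathcal G^k_{ih},\ \phi\in\Phi.$$
Moreover, $\sum_k\mathrm{wid}_h^k(\phi_h^k)\le\tilde O(K^{e_s})$ always holds.

**Lemma 14.** For $\epsilon\in(0,1]$, the class $\mathcal G$ has an $\epsilon$-net in the supremum norm of log-cardinality at most $C\epsilon^{-2}\log^2(2/\epsilon)$.

**Lemma 15.** With probability at least $1-1/(2K)$, for all $k,h,x,\upsilon$ and all $\mathbf G\in\mathcal G^{NH}$, step 2 of Algorithm 1 satisfies
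$$|\langle\omega_h,\phi(x,\upsilon)\rangle-(\mathbb P_hV_{h+1})(x,\upsilon)|\le\alpha\|\phi(x,\upsilon)\|_{(\Lambda_h^k)^{-1}}.$$

### B.2 Proof of Theorem 7

Let $\mathcal E_k$ be the event that the high-probability conclusions of Lemmas 13 and 15 hold at episode $k$. It is determined before that episode and has probability at least $1-1/K$.

On $\mathcal E_k$, the true $\mathbf G^\star$ is a candidate. By Lemma 15 and backward induction, its value functions dominate the optimal ones. So the selected candidate, with value functions $V_h^k$ and policy $\pi_k$, satisfies $V_1^k(x_1)\ge V_1^*(x_1)-1/K$.

Suppose $\pi_k$ picks item $\upsilon$ in state $x$ at step $h$, and write $\phi=\phi(x,\upsilon)$. By Lemma 15, the quantity being clipped is nonnegative, so clipping can only lower it. Lemmas 9(a), 13 and 15 then give
$$(V_h^k-V_h^{\pi_k})(x)\le C\,\mathrm{wid}_h^k(\phi)+2\alpha\|\phi\|_{(\Lambda_h^k)^{-1}}+\mathbb P_h(V_{h+1}^k-V_{h+1}^{\pi_k})(x,\upsilon).$$
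Unroll this recursion, and charge $3H$ when $\mathcal E_k$ fails. We obtain
$$\mathrm{Regret}(K)\le1+3H+\mathbb E\sum_{h,k}\Big(C\,\mathrm{wid}_h^k(\phi_h^k)+2\alpha\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\Big).$$
The first sum is $\tilde O(HK^{e_s})$ by Lemma 13. The second is $\tilde O(H^2\sqrt K)$ by (E1) and Cauchy–Schwarz. ∎

## Appendix C. Auxiliary Proofs for Appendix A

### C.1 Proof of Lemma 9

(a) Fix all bids except $v_i$. Realized revenue lies in $[0,3]$. It is nondecreasing in $v_i$ below the highest other bid, and again above it. Its total variation is therefore at most $9$. Integrate by parts, replacing one cdf at a time.

(b) Bidder $i$'s expected payment is
$$\mathbb E\,\Pi_i\big(\max\{\rho_i,\max_{j\ne i}v_j\}\big)=-\int_{\rho_i}^3\Pi_i'(y)\prod_{j\ne i}G_j(y)\,dy.$$
It depends on no other reserve, and the sign condition on $\Pi_i'$ shows that $\rho_i$ maximizes it. ∎

### C.2 Proof of Lemma 10 for $s=1$

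Take $\delta=0.1$ and $a^\circ=0.6$. For bidder 1, draw $b\sim\chi$, and independently draw $a$ with density $1/2$ on $[0.2,0.8]$ and $7$ on $[0.8,0.9]$. For the other bidders, take $b=0$ and $a$ uniform on $[0,0.1]$. Bidder 1 always has the highest value.

We have $\Pr(1+a\ge y)\le1.6-y/2$ for $y\le3.2$, with equality on $[1.2,1.8]$. The shift $\langle u,b\rangle$ has mean zero and size at most $0.025$. Hence $\Pr(v_1\ge y)\le1.6-y/2$ on $[0,3]$, with equality on $[1.25,1.75]$.

No price therefore earns more than $\max_yy(1.6-y/2)=1.28$, and setting every reserve to $1.6$ attains this. So (F1) holds, and (F2) and (F3) hold with $c_0=1/2$. Near $a^\circ$ we have $\kappa(a^\circ+x)=1.6\,x_+^0$, which is (F4). ∎

### C.3 Proof of Lemma 10 for $s=2$

Extend $f$ by zero outside $[-1,1]$. By log-concavity and $f'(0)<0$, there is $\eta\in(0,1/2)$ with $f'<0$ on $[-\eta,1]$. In particular $1-F(0)<f(0)$. So we can fix a number $\rho\in(1-\eta/2,1)$ with $1-F(\rho-1)<\rho f(\rho-1)$. Every reserve in $\rho^\circ$ will equal $\rho$.

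**The base population.** For $\mu\in[0,1]$, let
$$\lambda(\mu)=1-F(\rho-1-\mu)-\rho f(\rho-1-\mu).$$
For $\mu\neq\rho$, this is the derivative of $y\Pr(1+\mu+z>y)$ at $y=\rho$. We have $\lambda(0)<0$, and $\lambda=1$ on $(\rho,1]$.

Let $\nu_0$ have $b=0$ and a density proportional to $e^{\tau a}$ for $a\in[0,1]$. As $\tau$ runs from $-\infty$ to $\infty$, the integral $\int\lambda\,d\nu_0$ moves continuously from $\lambda(0)$ to $1$. Choose $\tau$ so that it vanishes.

Let $G_0$ be the resulting value cdf, and $\Pi_0(y)=y(1-G_0(y))$. The density of $G_0$ is continuous and positive on $(0,3)$. It is a convolution of log-concave densities, so it is log-concave and has a nondecreasing hazard rate (Prékopa, 1973). Since $\Pi_0'(\rho)=0$, the hazard rate at $\rho$ is $1/\rho$. It follows that
$$(\rho-y)\,\Pi_0'(y)\ge(1-G_0(y))\,(y-\rho)^2/\rho\qquad(0\le y\le3).\tag{3}$$
Give bidders $2,\dots,N$ the population $\nu_0$.

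**Revenue as a function of $\mu$.** With a common reserve, realized revenue is
$$\rho\,\mathbb 1\{\max_iv_i\ge\rho\}+\int_\rho^3\mathbb 1\{\text{at least two values exceed }y\}\,dy.$$
Put $J=\rho G_0(\rho)^{N-1}>0$. For $y>\rho$, let $\varpi(y)$ be the probability that exactly one of $v_2,\dots,v_N$ exceeds $y$. Let $\varpi(y)=0$ for $y\le\rho$. Then
$$\kappa(\mu)=\text{const}+J\big(1-F(\rho-1-\mu)\big)+\int\varpi(y)\big(1-F(y-1-\mu)\big)\,dy.$$

Let $\boldsymbol\delta_\rho$ be the unit mass at $\rho$. As distributions on $(0,1)$,
$$\kappa''=-Jf(-1)\,\boldsymbol\delta_\rho+\kappa_1,\qquad\lambda'=\rho f(-1)\,\boldsymbol\delta_\rho+\lambda_1,\tag{4}$$
where $\kappa_1$ and $\lambda_1$ are bounded, and are continuous on $(0,\rho)$. For $\mu<\rho$,
$$\kappa_1(\mu)=-Jf'(\rho-1-\mu)+f(1)\varpi(2+\mu)-\int_\rho^{2+\mu}\varpi(y)f'(y-1-\mu)\,dy.$$
If $\mu<\eta/2$, every argument of $f'$ here lies in $[-\eta,1]$, so $\kappa_1(\mu)>0$. Fix $a_0\in(0,\eta/2)$ with $\lambda(a_0)<0$.

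**The balancing equation.** Let $\delta$ be small. For $q\in C[-\delta,\delta]$, extended by zero, set
$$p(a)=\frac1{2\delta}\mathbb 1\{|a-a_0|\le\delta\}+q(a-\rho).$$
For a bounded function $g$, write $\bar g(x)=\int g(a+x)p(a)\,da$. This is continuous on $[-\delta,\delta]$. By (4),
$$\bar\kappa''(x)=-Jf(-1)\,q(-x)+\bar\kappa_1(x),\qquad\bar\lambda'(x)=\rho f(-1)\,q(-x)+\bar\lambda_1(x).\tag{5}$$

Consider the equation
$$q(x)=\frac{\bar\kappa_1(x)+\bar\kappa_1(-x)}{2Jf(-1)}+\frac{\bar\lambda_1(x)-\bar\lambda_1(-x)}{2\rho f(-1)}.\tag{6}$$
Its right side is an affine map of $q\in C[-\delta,\delta]$ whose linear part has norm $O(\delta)$. As $\delta\to0$, its constant part converges uniformly to
$$q_0=\frac{\kappa_1(a_0)}{Jf(-1)}>0,$$
because $\kappa_1$ and $\lambda_1$ are continuous at $a_0$.

By the contraction principle, (6) has a solution with $q_0/2\le q\le2q_0$ for all small $\delta$. For this solution $\bar\lambda(0)\to\lambda(a_0)$ as $\delta\to0$. Fix $\delta$ small enough that $\bar\lambda(0)<0$ and $2\delta<\min\{a_0,1-\rho\}$.

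The first term of (6) is even and the second is odd. So (5) shows that $\bar\kappa''$ is odd and $\bar\lambda'$ is even. Therefore
$$\bar\kappa(x)+\bar\kappa(-x)=2\bar\kappa(0),\qquad\bar\lambda(x)+\bar\lambda(-x)=2\bar\lambda(0)\qquad(|x|\le\delta).\tag{7}$$

**Bidder 1's population.** Let $\sigma$ be the sum of two positive measures. The first is $p(a)\chi(b)\,da\,db$. The second has mass $-\bar\lambda(0)$, with $b=0$ and $a$ uniform on a closed subinterval of $(\rho,1)$, where $\lambda=1$. Under $\chi$, the shift $\langle u,b\rangle$ is symmetric. So (7) gives, for all $\|u\|\le1$,
$$\int\kappa(a+\langle u,b\rangle)\,d\sigma=\text{const},\qquad\int\lambda(a+\langle u,b\rangle)\,d\sigma=0.\tag{8}$$
Let $\nu_1^\circ$ be $\nu_0+\epsilon\sigma$, normalized, for a small $\epsilon>0$. The density of $\mu$ is bounded uniformly in $u$, so Assumption 2 holds.

To verify (F1), let $\Pi_{\sigma,u}(y)=y\int\Pr(1+\mu+z>y)\,d\sigma$. Its derivative is Lipschitz on $[0,3]$, uniformly in $u$, because $f$ has bounded variation and $\mu$ has bounded density. By (8) the derivative vanishes at $\rho$, so
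$$|\Pi_{\sigma,u}'(y)|\le C|y-\rho|.$$
It also vanishes for $y\ge2+\bar\mu$, where $\bar\mu<1$ bounds $\mu$ on the support of $\sigma$.

On $[0,2+\bar\mu]$, the factor $1-G_0$ in (3) is bounded below. Hence for small $\epsilon$,
$$(\rho-y)\big(\Pi_0'+\epsilon\Pi_{\sigma,u}'\big)(y)\ge0\qquad\text{for all }y\in[0,3],\ \|u\|\le1.$$
By Lemma 9(b), the common reserve $\rho$ is optimal for every item. Its revenue is $\int\kappa\,d\nu_1^\circ$, which does not depend on $u$ by (8). This proves (F1).

Take $a^\circ=\rho$. Then (F2) follows from $q\ge q_0/2$. Property (F3) holds because $[\rho-\delta,\rho+\delta+2]$ is a compact subset of $(0,3)$. Finally, (4) gives (F4) with $\Gamma=-Jf(-1)$. ∎

### C.4 Proof of Lemma 11

Let $t\ge2/\delta$.

(a) The perturbation in (1) is supported where $|a-a^\circ|\le1/t+\delta/4\le\delta$. It has total mass zero because $\int\psi=0$. The claim follows from (F2) and $|\psi|\le1/2$.

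For the other two parts, let $\Delta=g_u^w-g_u^\circ$. Substituting $x=t(a+\langle w,b\rangle-a^\circ)$ gives
$$\mu=a^\circ+x/t+\langle u-w,b\rangle.$$
Thus $\Delta$ is supported in the set in (F3), and
$$|\hat\Delta(t\xi)|=\frac{c_0}t\,|\hat\psi(\xi)|\,|\hat\chi(t\xi(u-w))|\,|\hat F(t\xi)|.$$

We have $|\hat\psi(\xi)|=|\xi|^d|\hat\zeta(\xi)|$ and $|\hat\chi(y)|\le C(1+\|y\|)^{-d}$. Also $|\hat F(\omega)|\le C|\omega|^{1-s}$, which for $s=2$ follows from the bounded variation of $f$. Write $u-w=(A/t)j$ with $j\in\mathbb Z^{d-1}$. Then
$$|\hat\Delta(t\xi)|\le Ct^{-s}\,|\xi|^{d-s+1}\,|\hat\zeta(\xi)|\,\big(1+A|\xi|\,\|j\|\big)^{-d},\tag{9}$$
with $C$ independent of $A$.

(b) Since $d\ge2$, the function $\psi$ is orthogonal to affine functions. By (F4), the revenue of $(w,\rho^\circ)$ exceeds $R^\circ$ by
$$\frac{c_0}t\int\kappa(a^\circ+x/t)\psi(x)\,dx=c_0\Gamma t^{-s}\int x_+^{s-1}\psi(x)\,dx+O(t^{-s-1}).$$
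For large $t$ this is at least $2c_2t^{-s}$, with $c_2>0$ independent of $A$.

For $u\ne w$ we have $\|j\|\ge1$. The function $|\xi|^{d-s}|\hat\zeta(\xi)|$ is bounded, so Fourier inversion and (9) give
$$\sup_y\Big|\int_{-\infty}^y\Delta\Big|\le\int\frac{|\hat\Delta(t\xi)|}{|\xi|}\,d\xi\le Ct^{-s}\int(1+A|\xi|)^{-d}\,d\xi\le\frac{Ct^{-s}}A.$$
Fix $A$ large. By Lemma 9(a) and (F1), item $u$ earns at most $R^\circ+c_2t^{-s}$ with any reserves.

(c) By (a) and (F3), $g_u^w\ge c_0/2$ on the support of $\Delta$. Hence
$$\mathrm{KL}(g_u^\circ\,\|\,g_u^w)\le\int\frac{\Delta^2}{g_u^w}\le C\|\Delta\|_2^2.$$
Comparison with an integral gives $\sum_{j\in\mathbb Z^{d-1}}(1+|\xi|\,\|j\|)^{-2d}\le C(1+|\xi|^{1-d})$. By Plancherel's identity and (9),
$$\sum_w\|\Delta\|_2^2\le Ct^{1-2s}\int|\xi|^{2(d-s+1)}\,|\hat\zeta(\xi)|^2\,\big(1+|\xi|^{1-d}\big)\,d\xi.$$
The integral is finite because $2(d-s+1)\ge d-1$ and $\hat\zeta$ decays rapidly. ∎

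## Appendix D. Auxiliary Proofs for Appendix B

### D.1 Proof of Lemma 12

(a) The function $W_1$ is bounded, which settles $t=1$. The function $W_1(y)-W_1(y/2)$ is bounded and integrable. So for $t\ge2$, both $\int|W_t|$ and $\int W_t^2$ are at most $C/t$. The claim follows because the value density is bounded.

(b) The sum telescopes to $\int G(\phi,y-x/T)\varphi(x)\,dx$. Expand $G(\phi,\cdot)$ to order $s-1$ at $y$, and use $\int\varphi=1$ and $\int x\varphi(x)\,dx=0$.

(c) Fourier inversion gives $\|\varphi^{(l)}\|_\infty\le1/\pi$ for every $l$. Hence $\|W_t^{(l)}\|_\infty\le Ct^l$, with $C$ independent of $l$.

Put $\xi=t\sqrt d(\phi-\phi_D)$ and $\theta'=\theta/\sqrt d$. Both have norm at most one, and
$$W_t(y-v)=W_t\big(y-1-z-\langle\phi_D,\theta\rangle-\langle\xi,\theta'\rangle/t\big).$$
The Taylor polynomial of degree $n-1$ in $\langle\xi,\theta'\rangle$ has error at most $C/n!\le CK^{-3}$. As a polynomial in $\xi$, its coefficients have absolute sum at most $C\sum_l\|\theta'\|_1^l/l!\le Ce^{\sqrt d}$. Taking expectations over $(\theta,z)$ proves the claim. ∎

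### D.2 Proof of Lemma 13

**Concentration.** Fix $i,h,t,D$, and drop these indices. Sums run over $\tau<k$ with $\phi^\tau\in D$. For a pair $(G,y)$, put
$$\Delta(\phi)=G^{(t)}(\phi,y)-G^{\star(t)}(\phi,y),\qquad\Delta_\tau=\Delta(\phi^\tau),\qquad\eta_\tau=W_t(y-v^\tau)-G^{\star(t)}(\phi^\tau,y).$$
Then $\mathcal L(G)-\mathcal L(G^\star)=\sum\Delta_\tau^2-2\sum\Delta_\tau\eta_\tau$.

By Lemma 12(a), for some constant $C'$, the martingale differences $\Delta_\tau\eta_\tau$ are bounded by $C'/t$ and have conditional variance at most $C'\Delta_\tau^2/t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\frac t{4C'}\sum\big(\Delta_\tau\eta_\tau-\tfrac14\Delta_\tau^2\big)\Big)$$
is a supermartingale. So with probability at least $1-\delta'$, for all $k$,
$$\sum\Delta_\tau\eta_\tau\le\tfrac14\sum\Delta_\tau^2+\frac{4C'}t\log\frac1{\delta'}.\tag{10}$$

Group the pairs $(G,y)$ by rounding $y$, and each coefficient from Lemma 12(c), to precision $K^{-3}/m$. There are at most $\exp(Cm\ell)$ groups. Within a group, $\Delta_\tau$ and $\eta_\tau$ vary by at most $CtK^{-3}$. The sums in (10) therefore vary by at most $CtK^{-2}\le C/t$.

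Apply (10) to one member of each group, and take a union bound that also covers $i,h,t,D$. Since $m\ell\le C\ell^{d+1}$, with probability at least $1-1/(2K)$,
$$\mathcal L(G)-\mathcal L(G^\star)\ge\tfrac12\sum\Delta_\tau^2-\beta/t\qquad\text{for all }G,y,k,i,h,t,D.$$
On this event $G^\star$ satisfies (2). Moreover, every $G$ that satisfies (2) has $\sum\Delta_\tau^2\le4\beta/t$.

**Widths.** For such a $G$, Lemma 12(c) gives $\vartheta$ with $\|\vartheta\|\le C$ and $|\Delta-\langle\vartheta,\Psi_D\rangle|\le CK^{-3}$ on $D$. Therefore
$$\|\vartheta\|^2_{\Sigma^k_{h,D}}\le C/K+8\beta/t+CK^{-5}\le C\beta/t.$$
By Cauchy–Schwarz and $|\Delta|\le C/t$,
$$|\Delta(\phi)|\le C\sqrt{\beta/t}\,\min\big\{1,\|\Psi_D(\phi)\|_{(\Sigma^k_{h,D})^{-1}}\big\}+CK^{-3}.$$
The right side does not depend on $y\in[0,3]$. Summing over $t$ and applying Lemma 12(b) gives the width bound.

**Sum of widths.** By (E1), a cell visited $n_D$ times contributes at most $\sqrt{\beta/t}\,\sqrt{Cm\ell\,n_D}$. Level $t$ has at most $Ct^{d-1}$ cells and $K$ visits in total. By Cauchy–Schwarz, it contributes $\tilde O(\sqrt{t^{d-2}K})$. Hence
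$$\sum_k\mathrm{wid}_h^k(\phi_h^k)\le KT^{-s}+\tilde O\big(\sqrt{T^{d-2}K}\big)=\tilde O(K^{e_s}).\qquad∎$$

### D.3 Proof of Lemma 14

Every $G\in\mathcal G$ is $C$-Lipschitz in $(\phi,y)$, because tastes and value densities are bounded. Fix an $\epsilon$-net $X$ of $\Phi\times[0,3]$ with at most $(C/\epsilon)^{d+1}$ points.

Rounding $(\theta,z)$ to a grid of spacing $\epsilon$ changes $G$ by at most $C\epsilon$. Now sample $C\epsilon^{-2}\log(2/\epsilon)$ rounded pairs. By Hoeffding's inequality and a union bound, some outcome has an empirical cdf within $C\epsilon$ of $G$ at every point of $X$.

Two members of $\mathcal G$ that share such a sample are $C\epsilon$-close on $X$, and hence everywhere. There are at most $\exp(C\epsilon^{-2}\log^2(2/\epsilon))$ possible samples. Keep one member for each, and rescale $\epsilon$. ∎

### D.4 Proof of Lemma 15

The case $h=H$ is trivial. For $h<H$, every $V_{h+1}$ computed in step 2 belongs to the fixed class $\mathcal V$ of functions
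$$x\mapsto\max_\upsilon\ \operatorname{clip}_{[0,3H]}\big(R(\phi)+\langle\omega,\phi\rangle+\|\phi\|_S\big).$$
Here $R$ is the optimal revenue of $N$ members of $\mathcal G$, $\|\omega\|\le3HK$, and $0\preceq S\preceq\alpha^2I$.

Let $j^*=\lceil\log_2K\rceil$. Cover $R$ using Lemmas 9(a) and 14, and cover $\omega$ and $S$ by Euclidean nets. For $0\le j\le j^*$, this gives a $2^{-j}$-net $\mathcal V_j$ of $\mathcal V$ with
$$\log|\mathcal V_j|\le C(4^j\ell^2+\log\alpha).$$

For a bounded function $U$, define the seminorm
$$Z(U)=\Big\|\sum_{\tau<k}\phi_h^\tau\big(U(x_{h+1}^\tau)-(\mathbb P_hU)(x_h^\tau,\upsilon_h^\tau)\big)\Big\|_{(\Lambda_h^k)^{-1}}.$$
Apply (E2) to every member of $\mathcal V_0$. Also apply it to every difference $U_j-U_{j-1}$, with $U_j\in\mathcal V_j$ and $U_{j-1}\in\mathcal V_{j-1}$, whose supremum norm is at most $3\cdot2^{-j}$. With probability at least $1-1/(2K)$, for all $k,h,j$,
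$$Z(U_0)\le CH\big(\ell+\sqrt{\log\alpha}\big),\qquad Z(U_j-U_{j-1})\le C2^{-j}\sqrt{4^j\ell^2+\log\alpha}\le C\big(\ell+\sqrt{\log\alpha}\big).$$

Given $V\in\mathcal V$, let $U_j$ be its nearest point in $\mathcal V_j$. The remainder satisfies $Z(V-U_{j^*})\le2K\cdot2^{-j^*}\le2$. Summing along the chain gives
$$Z(V)\le C(H+\ell)\big(\ell+\sqrt{\log\alpha}\big).$$

Finally, $\mathbb P_hV=\langle\phi,\omega_V\rangle$, where $\omega_V=\int V\,d\mathcal M_h$ has norm at most $3H\sqrt d$. For $V=V_{h+1}$, the definition of $\omega_h$ gives
$$\|\omega_h-\omega_V\|_{\Lambda_h^k}\le Z(V)+3H\sqrt d.$$
This is at most $\alpha=C_0H\ell^2$ for large $C_0$. Cauchy–Schwarz completes the proof. ∎
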